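\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\usepackage{algorithm,algorithmic,booktabs,tabularx,cite}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\An}{\mathsf{An}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Bit Complexity of Private Distributed Nonconvex Optimization Is the Metric Entropy on Every Link}
\author{Claude}
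\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network can minimize the average of nonconvex objectives globally by exchanging polynomial approximations. This approach transmits a whole function in order to find one point. We determine whether interaction and randomization can do better, and what privacy adds to the cost. Fix the dimension $d$ and the accuracy $\epsilon$. On every 2-connected network, of any size, the optimal number of bits on each link of a private protocol is $\Theta(\log^{d+1}(1/\epsilon))$ for analytic objectives and $\Theta(\epsilon^{-d/s})$ for objectives of smoothness $s$. These are the metric entropies of the two classes. The lower bound applies to arbitrary randomized interactive protocols. Without privacy it still holds across every balanced cut, which also determines the two-agent complexity. The upper bound is attained on all links at once by a quantized multivariate Chebyshev-proxy algorithm. This algorithm tolerates directed links and arbitrary delays, and it reveals nothing about a connected set of honest agents beyond their sum. Finally, on sparse networks of small diameter and at high accuracy, privacy costs a constant factor for analytic objectives, whereas for finite smoothness it costs a power of the number of agents, whose exponent we identify.
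\end{abstract}

\section{Introduction}
In distributed optimization, $N$ agents minimize the average of their local objectives by talking to their neighbors. For nonconvex objectives, gradient methods generally guarantee only stationarity. He, He, Chen, and Guan \cite{cpca} obtained global guarantees for univariate problems by averaging Chebyshev approximations, called proxies, of the objectives. Their subsequent algorithm PR-CPOA \cite{prcpoa} adds protection against curious agents and handles imperfect networks. It exchanges real vectors, and it leaves multivariate objectives and quantized communication to future work.

\subsection{Motivations}
The case for proxies in \cite{cpca,prcpoa} rests on two claims: they save communication, and the saving survives a privacy requirement. Both are supported by comparison with particular algorithms. A comparison with all algorithms raises two questions.

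First, \emph{is it necessary to communicate a whole function?} Describing a univariate analytic function to accuracy $\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ bits, whereas an $\epsilon$-minimizer takes only $O(\log(1/\epsilon))$. There is reason to hope for the smaller figure. A proxy has $O(\log(1/\epsilon))$ local minima, and two agents can compare sums of their numbers to accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ bits by randomization \cite{viola}. To our knowledge, the existing lower bounds for analytic objectives are only of order $\log(1/\epsilon)$ in any fixed dimension \cite{tl87,ak21}.

Second, \emph{what does privacy cost?} Masking schemes send a mask as long as the proxy over every link. The agents want only an approximate minimizer, so a better protocol might sample a few agents, refine a few regions, or leave most links almost idle.

\subsection{Contributions}
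We answer both questions. Let $\cH(\epsilon)$ be the order of the metric entropy of the class of objectives, as listed in Table~\ref{tab:main}.
\begin{itemize}
\item We prove that every randomized protocol, private or not, sends $\Omega(\cH(\epsilon))$ bits across every balanced cut. The underlying result is a bound of $\Omega(m^d\log(1/\epsilon))$ bits for polynomials of degree $m$. For two agents, finding one minimizer is therefore as costly as transmitting an entire objective.
\item We prove that privacy turns this bound on cuts into a bound on \emph{every single link} of every 2-connected network. The bound tolerates statistical leakage and does not deteriorate with $N$.
\item We give a Quantized Private Chebyshev-Proxy algorithm (QPCP) for any fixed dimension. It has no leakage beyond the honest sum and uses $O(\cH(\epsilon))$ bits per link, with no dependence on $N$ and no extra logarithmic factor.
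\item We determine the price of privacy on networks of bounded degree and logarithmic diameter when $\epsilon\le N^{-2}$. It is a constant factor for analytic objectives. For smoothness $s$ it is $N^{\min\{1,d/(2s)\}}$, up to powers of $\log(1/\epsilon)$.
\end{itemize}

\begin{table}[t]
\caption{Optimal Number of Bits per Link Under Privacy}
\label{tab:main}
\centering
\begin{tabularx}{\columnwidth}{l X l}
\toprule
\textbf{Class} & \textbf{Objectives} & $\cH(\epsilon)$\\
\midrule
$\Lip_s$ & smoothness $s>0$ & $\epsilon^{-d/s}$\\
$\An_\rho$ & analytic & $\log^{d+1}(1/\epsilon)$\\
$\Pol_m$ & degree $m$ (tight for $\epsilon\le1/\log m$) & $m^d\log(1/\epsilon)$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Organization}
Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:design} describes QPCP. Section~\ref{sec:analysis} states its guarantees and the matching lower bounds; the main result is Theorem~\ref{thm:main}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

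\section{Problem Description and Preliminaries}\label{sec:problem}
The agents form the set $\cV=\{1,\ldots,N\}$. A \emph{link} is an unordered pair of agents that can communicate in at least one direction, and $\cG$ is the undirected graph of links. We write $\X=[-1,1]^d$, $\|\cdot\|$ for the supremum norm, $\log$ for the binary logarithm, and $H$ and $I$ for Shannon entropy and mutual information. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$ and on the class parameter $s$ or $\rho$.

\subsection{Problem Description}
Agent $i$ holds $f_i:\X\to\mathbb{R}$, and the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}

\begin{assumption}\label{as:class}
All $f_i$ lie in a known class $\F$, which is one of the following.
\begin{itemize}
\item $\Lip_s$, $s>0$. With $r=\lceil s\rceil-1$, all partial derivatives of order at most $r$ are bounded by $1$, and those of order $r$ are H\"older continuous with exponent $s-r$ and constant $1$.
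\item $\An_\rho$, $\rho>1$. The function extends holomorphically, with modulus at most $1$, to the product of $d$ open Bernstein ellipses with parameter $\rho$.
\item $\Pol_m$, $m\ge5$. The function is a polynomial of degree at most $m$ in each variable, with norm at most $1$.
\end{itemize}
\end{assumption}
In each case, the logarithm of the size of a smallest $\epsilon$-net of $\F$ is $\Theta(\cH(\epsilon))$ \cite{kt61}. The objectives in \cite{prcpoa} correspond, after scaling, to $d=s=1$.

\begin{assumption}\label{as:net}
The available directions of the links form a known strongly connected digraph. Bits sent on a link arrive in order, after arbitrary finite delays.
\end{assumption}

In a \emph{protocol}, each agent runs a sequential program on its objective, its private coins, and public coins $Z$. A step is an arbitrary local computation, the writing of a bit on a link, or a wait for the next bit on a chosen link. On every input, each agent halts almost surely, having read everything sent to it. The number of rounds is unrestricted. The protocol is \emph{$\epsilon$-accurate} if, on every input in $\F^N$, agent $1$ outputs $\hat x\in\X$ with $f(\hat x)\le\min f+\epsilon$ with probability at least $2/3$.

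The \emph{record} $W_e$ of a link $e$ is the pair of strings sent in its two directions. It does not depend on the delays \cite{kahn}. As in \cite{dpp14}, we charge for delimiters. The protocol fixes a prefix-free code for the possible records of $e$, and the \emph{load} $\ell_e$ is the supremum over inputs of the expected codeword length. A link that is never used has load $0$, and a link carrying at most $b$ bits in expectation can be given load at most $2b+2$. For every input distribution,
\begin{equation}\label{eq:entropy}
H(W_e)\le\ell_e.
\end{equation}

\subsection{Preliminaries}\label{sec:prelim}
We use the following classical facts \cite{trefethen,rivlin}.

\textit{Chebyshev Interpolation:} A cube of level $j$ is one of the $2^{dj}$ dyadic subcubes of $\X$. Let $\mathsf I_Qg$ be the tensor interpolant of $g$, of degree $r$ in each variable, at the $(r+1)^d$ Chebyshev nodes of the first kind of a cube $Q$. A polynomial of this degree is bounded on $Q$ by $\Lambda=(1+\ln(r+1))^d$ times its largest absolute nodal value. For $g\in\Lip_s$ and $r=\lceil s\rceil-1$, Taylor's theorem gives $|g-\mathsf I_Qg|\le C2^{-js}$ on cubes of level $j$. For $g\in\An_\rho$, we have $\|g-\mathsf I_\X g\|\le C\Lambda\rho^{-r}$.

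\textit{Polynomials Inside a Class:} We say that $\F$ \emph{contains an $(n,a)$-ball} if there is a bijection $\varphi$ of $\X$ such that $a\,p\circ\varphi\in\F$ for all $p\in\Pol_{3n-1}$. We may take
\begin{equation}\label{eq:balls}
\begin{aligned}
\Pol_m:&\quad n=\lfloor (m+1)/3\rfloor,\quad a=1;\\
\An_\rho:&\quad \text{any }n\ge2,\quad a=\rho^{-3nd};\\
\Lip_s:&\quad \text{any }n\ge2,\quad a=c\,n^{-s}.
\end{aligned}
\end{equation}
In the first two lines $\varphi$ is the identity, and the second is Bernstein's bound on the growth of a polynomial in an ellipse. In the third, $\varphi$ applies $x\mapsto\sin(\pi x/2)$ to each coordinate. Then $p\circ\varphi$ is a trigonometric polynomial, whose derivatives of order $j$ are at most $(5n)^j$ by Bernstein's inequality. The H\"older bound follows from orders $r$ and $r+1$.

\subsection{Model of Adversaries}
The adversary is a coalition $\cC\subset\cV$ whose members follow the protocol and have unlimited computing power. Its \emph{view} consists of its members' objectives and coins, the public coins, and the records of all links with an endpoint in $\cC$.

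\subsection{Privacy Requirement}
We use the usual requirement of private consensus and optimization (see, e.g., \cite{gupta}), measured in total variation.
\begin{definition}
A protocol is \emph{$\delta$-private against $\cC$} if any two inputs in $\F^N$ that agree on $\cC$ and have the same sum $\sum_{i\notin\cC}f_i$ yield views within total variation distance $\delta$. It is \emph{$\delta$-private} if this holds for every $\cC$ whose removal leaves $\cG$ connected.
\end{definition}

\begin{remark}
If $\delta=0$, the view can be simulated from the coalition's objectives and the honest sum. Hence, for any prior and any estimation accuracy $\alpha$, the probability of disclosing an honest objective, which is the quantity studied in \cite{prcpoa}, is at most that achievable from those data alone. This requirement is different from differential privacy.
\end{remark}

\section{Design of QPCP}\label{sec:design}
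The algorithm has three components: a multilevel proxy, a private averaging routine, and an elimination rule.

\subsection{Construction of Local Chebyshev Approximations}
Choose a degree $r$ and a depth $J$ such that
\begin{equation}\label{eq:approx}
|g-\mathsf I_Qg|\le\epsilon/4\quad\text{on }Q
\end{equation}
for all $g\in\F$ and all cubes $Q$ of level $J$. We call these cubes \emph{cells}. For $\Lip_s$, take $r=\lceil s\rceil-1$ and $2^{J}=\Theta(\epsilon^{-1/s})$. For $\An_\rho$, take $J=0$ and $r=O(\log(1/\epsilon))$. For $\Pol_m$, take $J=0$ and $r=m$.

Define the \emph{details} by $\mathsf D_\X g=\mathsf I_\X g$ and $\mathsf D_Qg=\mathsf I_Qg-\mathsf I_{Q'}g$, where $Q'$ is the parent of $Q$. For each cell $Q$,
\begin{equation}\label{eq:telescope}
\mathsf I_Qg=\sum_{P\supseteq Q}\mathsf D_Pg.
\end{equation}
A detail is determined by its $(r+1)^d$ nodal values, which are linear in $g$. At level $j$ they lie in $[-A_j,A_j]$, where $A_0=1$ and, for $\Lip_s$ and $j\ge1$, $A_j=C2^{-js}$.

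\subsection{Private Quantized Averaging}\label{sec:avg}
The routine $\textsc{Avg}(A,\eta,\gamma)$ estimates the mean $\bar v$ of local numbers $v_i\in[-A,A]$, with tolerance $\eta$ and failure probability $\gamma$. Put
\begin{equation}\label{eq:lambda}
\lambda=\big\lceil12\max\{1,A/\eta\}^2\ln(2/\gamma)\big\rceil,\qquad w=\lceil\log(2\lambda)\rceil.
\end{equation}

$\bullet$ \textit{Step 1: Poisson Quantization}\par
Agent $i$ draws a Poisson variable $z_i$ of mean $\lambda(v_i+A)/(2AN)$. With ordinary rounding, the sum of the rounded values would carry information about the individual fractional parts. The law of a sum of Poisson counts depends only on the sum of the $v_i$.

$\bullet$ \textit{Step 2: Masking}\par
On each link, one endpoint sends the other a fresh uniform residue modulo $2^w$. Agent $i$ forms $y_i$ by adding to $z_i$ the masks it received and subtracting those it sent, modulo $2^w$.

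$\bullet$ \textit{Step 3: Aggregation}\par
The residue $y=\sum_iy_i\bmod2^w$ is accumulated along a spanning in-tree and distributed along a spanning out-tree. Every agent returns $\hat v=2Ay/\lambda-A$.

One call sends at most $3w$ bits over each link.

\subsection{Polynomial Optimization by Elimination of Cells}
Making all cell proxies accurate at once by a union bound would cost an extra factor $\log\log(1/\epsilon)$ for $\Lip_s$. We avoid it by median elimination \cite{emm02}: the agents repeatedly discard half of the cells and estimate the rest more accurately. In stage $t$, at level $j=J-h$, they use
\begin{equation}\label{eq:params}
\eta_{t,h}=\frac{2^{-t-h-3}\,\epsilon}{\Lambda},\qquad\gamma_{t,h}=\frac{2^{-t-h-5}}{(r+1)^d}.
\end{equation}
Algorithm~\ref{alg} gives the procedure. Ties are broken by a fixed rule, so all agents return the same point. For $\An_\rho$ and $\Pol_m$ there is one cell and one stage.

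\begin{algorithm}[t]
\small
\caption{QPCP}\label{alg}
\begin{algorithmic}[1]
\STATE Each agent computes the details of its objective.
\STATE Let $\cL_1$ be the set of all cells.
\FOR{$t=1,\ldots,dJ+1$}
\STATE For each $h$ and each cube $P$ of level $J-h$ containing a cell of $\cL_t$, estimate every nodal value of $\mathsf D_Pf$ by $\textsc{Avg}(A_{J-h},\eta_{t,h},\gamma_{t,h})$.
\STATE For each $Q\in\cL_t$, form a proxy $p_Q$ from these estimates by \eqref{eq:telescope}, and compute $\min_Qp_Q$ locally.
\STATE If $t\le dJ$, let $\cL_{t+1}$ be the half of $\cL_t$ with the smallest minima.
\ENDFOR
\STATE Return a minimizer of $p_Q$ on the remaining cell $Q$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
Assumptions~\ref{as:class} and~\ref{as:net} are in force, and $\epsilon\le1/2$.

\subsection{Accuracy}
\begin{lemma}\label{lem:avg}
The output of $\textsc{Avg}(A,\eta,\gamma)$ satisfies $|\hat v-\bar v|\le\eta$ with probability at least $1-\gamma$.
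\end{lemma}
\begin{theorem}\label{thm:accuracy}
QPCP is $\epsilon$-accurate.
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{app:accuracy}.
\end{proof}

\subsection{Privacy}
The guarantee extends to a coalition that also eavesdrops.
\begin{theorem}\label{thm:privacy}
Suppose that a coalition additionally sees every $y_i$, and the masks on a fixed set of tapped links. Let $\cG'$ be the graph of honest agents and untapped links between them. The law of the coalition's observations depends on the honest objectives only through their sums over the components of $\cG'$. In particular, QPCP is $0$-private.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:privacy}.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:upper}
QPCP has $\ell_e=O(\cH(\epsilon))$ on every link. For $\Pol_m$, this holds whenever $\epsilon\le1/\log m$.
\end{theorem}
\begin{proof}
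The proof is in Appendix~\ref{app:upper}.
\end{proof}
For univariate analytic objectives, QPCP thus sends $O(\log^2(1/\epsilon))$ bits per link. The analysis in \cite{prcpoa} gives the same order of real numbers.

The next theorem is the converse. It applies to any class that contains an $(n,a)$-ball, and its constants do not depend on $d$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\F$ contain an $(n,a)$-ball with $n\ge2$. Let $(\cA,\cB)$ be a partition of $\cV$, and let $N_0\le\min\{|\cA|,|\cB|\}$ be a positive integer with $aN_0\ge C_0N\epsilon$. Put
\[
\Gamma=c_0\,n^d\log\frac{aN_0}{N\epsilon}.
\]
Let $\delta\le c_0/N_0$. Every $\epsilon$-accurate protocol satisfies the following.
\begin{enumerate}
\item[(i)] The loads of the links between $\cA$ and $\cB$ sum to at least $\Gamma$.
\item[(ii)] Let $e=\{i,j\}$ be a link with $i\in\cA$ and $j\in\cB$. If the protocol is $\delta$-private against each of $\cA$, $\cB$, and $\cV\setminus\{i,j\}$, then $\ell_e\ge\Gamma$.
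\item[(iii)] Let $i\in\cA$. If the protocol is $\delta$-private against $\cA\setminus\{i\}$ and against $\cB$, then $\sum_{e\ni i}\ell_e\ge\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~\ref{app:cut}, and parts (ii) and (iii) in Appendix~\ref{app:link}.
\end{proof}

The hard objectives have $n^d$ wells of almost equal depth. The position of each well is shared additively between $\cA$ and $\cB$, so its depth is a quadratic function of the shares. We show that testing one depth reveals $\Omega(\log(aN_0/(N\epsilon)))$ bits of information, and that these costs add up over the wells. For part (ii), privacy forces the law of the traffic on the other links of the cut to depend, up to a small error, only on $f$. Such traffic can carry only $O(\ell_e)$ bits of information about our inputs, apart from error terms that we control.

Our main result follows. Recall that a graph is 2-connected if it has at least three vertices and remains connected when any one is deleted.

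\begin{theorem}\label{thm:main}
There are $c,\epsilon_0>0$, depending only on $d$ and on $s$ or $\rho$, such that the following hold for all $N\ge2$, all $\epsilon\le\epsilon_0$, and every $\epsilon$-accurate protocol.
\begin{enumerate}
\item[(a)] Every cut with at least $N/3$ agents on each side has total load at least $c\,\cH(\epsilon)$.
\item[(b)] If $\cG$ is 2-connected and the protocol is $(c/N)$-private, then
\[
\ell_e\ge c\,\cH(\epsilon)\quad\text{for every link }e.
\]
If this privacy is required only for coalitions of at most $N/2$ agents, then $\sum_{e\ni i}\ell_e\ge c\,\cH(\epsilon)$ for every agent $i$.
\item[(c)] If $\F=\An_\rho$, $\epsilon\le N^{-2}$, and the protocol is $c$-private, then $\ell_e\ge c\,\cH(\epsilon)$ for every link of any connected $\cG$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}
By Theorems~\ref{thm:accuracy}--\ref{thm:upper}, QPCP meets the per-link bounds in (b) and (c) within a constant factor, on all links simultaneously. For $N=2$, part (a) shows that the complexity of \eqref{eq:problem} is $\Theta(\cH(\epsilon))$ even without privacy.

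\subsection{Further Discussions on Privacy and Robustness}
$\bullet$ \textit{Price of Privacy.} Let $L_{\rm priv}$ be the infimum of $\sum_e\ell_e$ over $\epsilon$-accurate $0$-private protocols, and let $L_{\rm free}$ be the infimum over all $\epsilon$-accurate protocols.
\begin{theorem}\label{thm:price}
Let $\cG$ range over 2-connected graphs of bounded degree and diameter $O(\log N)$, and let $\epsilon\le N^{-2}$ be sufficiently small. For $\An_\rho$ and $\Lip_s$, we have $L_{\rm priv}=\Theta(N\cH(\epsilon))$, while
\[
L_{\rm free}=\begin{cases}\Theta\big(N\cH(\epsilon)\big),&\F=\An_\rho,\\[2pt]
\tilde\Theta\big(N^{\max\{0,\,1-d/(2s)\}}\cH(\epsilon)\big),&\F=\Lip_s.\end{cases}
\]
Here $\tilde\Theta$ hides powers of $\log(1/\epsilon)$, and constants may depend on the degree and diameter bounds.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:price}.
\end{proof}
On these networks, the thesis of \cite{prcpoa} that privacy preserves the communication advantage of proxies is therefore true, in the strongest sense, for analytic objectives. For univariate Lipschitz objectives, privacy raises the optimal total from $\tilde\Theta(\sqrt N/\epsilon)$ to $\Theta(N/\epsilon)$.

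$\bullet$ \textit{Random Interception.} A mask can be sent as a sum of $K$ uniform pieces in $K$ time slots. Suppose that each slot is intercepted independently with probability at most $p$, in the spirit of \cite{prcpoa}. A link can then be treated as untapped in Theorem~\ref{thm:privacy}, except with probability at most $(dJ+1)p^K$. The loads grow by a factor $O(K)$.

$\bullet$ \textit{Network Imperfections.} Assumption~\ref{as:net} allows directed links, asynchrony, and intermittent outages, with retransmissions of lost packets not counted. It does require a known backbone graph, which \cite{prcpoa} does not. Since Theorem~\ref{thm:privacy} lets all $y_i$ be public, Step~3 may be replaced by any method that sums integers, including push-sum followed by rounding. We do not claim optimal loads for that variant.

\section{Related Work}\label{sec:related}
The study of bits in distributed optimization began with Tsitsiklis and Luo \cite{tl87}. Later work \cite{vww20,ak21,ghadiri} mainly treats convex problems. Alistarh and Korhonen \cite{ak21} also give a lower bound, exponential in $d$, for nonconvex Lipschitz objectives. The $\Lip_s$ case of Theorem~\ref{thm:main}(a) can be obtained by their type of reduction, which places one bit in each well. The analytic and polynomial cases need $\Omega(\log(1/\epsilon))$ bits from each well. Luo and Tsitsiklis \cite{lt91} showed that finding a root of a sum of polynomials requires as many messages as there are coefficients, for exact computation with smooth real-valued messages. Sharifnassab, Salehkaleybar, and Golestani \cite{ssg} obtained nearly tight bounds for one-shot statistical learning with Lipschitz losses. Their multiresolution sampling is the precedent for the nonprivate protocol in Theorem~\ref{thm:price}. The corresponding lower bound follows the hide-and-seek method of \cite{shamir,bgmnw}.

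Zero-sum masks are classical \cite{ck93} and are applied to optimization in \cite{gupta}. Lower bounds for private computation include message counts for modular sums \cite{ck93}, per-link bounds for three parties \cite{dpp14}, bounds for specially constructed functions \cite{dln19}, and per-user bounds for secure aggregation with a server, which must recover or approximate the entire sum \cite{chen23}. The idea of constraining a transcript through the different coalitions that see it appears in \cite{dpp14}. Our bound concerns a task whose output is a single approximate point, and it covers all links of all 2-connected networks. Poisson noise \cite{ghazi} and the encoding of inputs as parameters of random counts \cite{pbm} have been used for differential privacy.

Our converse draws on information complexity. The direct-sum argument is that of \cite{bjks,br14}. Passing from discrepancy to information is due to Braverman and Weinstein \cite{bw16}; we prove a version in which information is measured under only one of the two hypotheses. Hatami, Hosseini, and Lovett \cite{hhl20} showed that threshold problems of constant dimension can have exponentially small discrepancy. Lemma~\ref{lem:disc} is an instance of this phenomenon, chosen to fit inside a univariate polynomial. Inequality \eqref{eq:rect} is the known comparison of internal and external information, proved here in the manner of \cite{krv18}.

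\section{Conclusion}\label{sec:conclusion}
For private global optimization in fixed dimension, the metric entropy of the class of objectives is the right number of bits on every link of a 2-connected network. Chebyshev proxies attain it, and no interactive or randomized protocol improves on them by more than a constant factor. The results concern worst-case inputs, known smoothness, and unlimited local computation. The optimal loads on unknown time-varying graphs, and under privacy against small coalitions only, remain open.

\appendix
\subsection{Proofs of Lemma~\ref{lem:avg} and Theorem~\ref{thm:accuracy}}\label{app:accuracy}
The masks cancel, so $y=z\bmod2^w$, where $z=\sum_iz_i$ is Poisson with mean $\lambda(\bar v+A)/(2A)\le\lambda$. Let $\tau=\min\{1,\eta/A\}/2$. Bernstein's tail bound gives
\[
\Pr\{|z-\E z|>\tau\lambda\}\le2e^{-\lambda\tau^2/3}\le\gamma.
\]
Outside this event, $z\le3\lambda/2<2^w$. Hence $y=z$ and $|\hat v-\bar v|\le2A\tau\le\eta$, which proves the lemma.

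For the theorem, put $\mu(Q)=\min_Q\mathsf I_Qf$ and $\epsilon_t=2^{-t-2}\epsilon$. Condition on $\cL_t$, and call $Q\in\cL_t$ \emph{good} if $|p_Q-\mathsf I_Qf|\le\epsilon_t$ on $Q$. By \eqref{eq:telescope}, \eqref{eq:params}, and the lemma, each cell is good with probability at least $1-2^{-t-4}$.

Let $Q^*$ minimize $\mu$ over $\cL_t$. By Markov's inequality, except with probability $3\cdot2^{-t-4}$, the cell $Q^*$ is good and more than half of the cells are good. In this case, for $t\le dJ$, either $Q^*$ is retained or some retained good cell has an estimated minimum no larger than that of $Q^*$. Therefore
\[
\min_{\cL_{t+1}}\mu\le\min_{\cL_t}\mu+2\epsilon_t.
\]
In the last stage, minimizing a good proxy likewise loses at most $2\epsilon_t$. The failure probabilities sum to at most $3/16$. If no stage fails, \eqref{eq:approx} gives
\[
f(\hat x)-\min f\le\epsilon/2+2\textstyle\sum_t\epsilon_t\le\epsilon.
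\]

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
Consider one call of \textsc{Avg}, and condition on the coalition's coins and all exposed masks. Let $\mathcal K$ be a component of $\cG'$. The map from the hidden masks in $\mathcal K$ to their net contributions to $(y_i)_{i\in\mathcal K}$ is a homomorphism into the group of zero-sum vectors modulo $2^w$. It is onto, as one sees by solving from the leaves of a spanning tree. Thus $(y_i)_{i\in\mathcal K}$ is uniform given its sum.

This sum is $\sum_{i\in\mathcal K}z_i$ plus a known constant. The variable $\sum_{i\in\mathcal K}z_i$ is Poisson, and by linearity of the details its mean is determined by $\sum_{i\in\mathcal K}f_i$. Different components are conditionally independent, and the messages of Step~3 are functions of the $y_i$. This proves the claim for one call.

Each call uses fresh coins, and its parameters are determined by earlier public outputs. Induction over the calls completes the proof.

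\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For $\An_\rho$ and $\Pol_m$ there are $(r+1)^d$ calls. By \eqref{eq:lambda} and \eqref{eq:params}, each has $w=O(\log(1/\epsilon)+\log\log(r+2))$. This gives both bounds.

For $\Lip_s$, the degree $r$ is constant and $A_{J-h}=O(2^{sh}\epsilon)$. A call in stage $t$ at level $J-h$ therefore has $w=O(t+h)$. At most $\min\{2^{dJ-t+1},2^{d(J-h)}\}$ cubes of that level take part. The load is at most
\[
C\,2^{dJ}\sum_{t\ge1}\sum_{h\ge0}(t+h)\,2^{-\max\{t-1,\,dh\}}=O(\epsilon^{-d/s}).
\]

\subsection{Proof of Theorem~\ref{thm:lower}(i)}\label{app:cut}
All constants in this subsection and the next are absolute. Besides \eqref{eq:entropy}, we use only the following property of protocols.

\begin{lemma}\label{lem:product}
Split the agents into groups. Let $\Pi$ consist of the records of all links between different groups, possibly together with a finite-valued function of $\hat x$. Given $Z$ and the input, $\Pr\{\Pi=\pi\}$ is a product with one factor for each group, which depends only on $\pi$, $Z$, and that group's objectives.
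\end{lemma}
\begin{proof}
Fix all coins. Say that a group accepts $\pi$ if, when fed the incoming strings of $\pi$, it halts after reading them and produces exactly its own part of $\pi$. If the true run yields $\pi$, all groups accept. Conversely, suppose that all groups accept. By induction on the steps of the true run, each agent's execution is an initial segment of its execution when fed $\pi$. The true run halts almost surely, so the two executions coincide. Finally, the groups have independent private coins.
\end{proof}

$\bullet$ \textit{Step 1: Two Distributions Near a Parabola}\par
Let $q=\lfloor(aN_0/(N\epsilon))^{1/7}\rfloor$, which is as large as we wish by the choice of $C_0$. Let $b$ and $R$ be independent and uniform on $\{1,\ldots,q^2\}$ and $\{1,\ldots,q^3\}$. Define two laws on $\mathbb Z^2$ by
\[
(b,\;b^2+R)\sim\sigma_0,\qquad(b,\;b^2+R-10q^3)\sim\sigma_1.
\]
Both are supported in $[-L,L]^2$, where $L=2q^4$. Put
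\[
\Omega=\mathbb Z^2\cap[-4L,4L]^2,\qquad\Omega'=\mathbb Z^2\cap[-5L,5L]^2,
\]
so that $|\Omega'|\le2|\Omega|$. For $\iota\in\{0,1\}$, let $P_\iota$ be the law of $(U,V)\in\Omega\times\Omega'$, where $U$ is uniform on $\Omega$, $S\sim\sigma_\iota$ is independent of $U$, and $V=S-U$. Thus $P_\iota(u,v)=\sigma_\iota(u+v)/|\Omega|$.

\begin{lemma}\label{lem:disc}
There is $\kappa\le Cq^{-1/4}$ such that all finitely supported $\alpha,\beta:\mathbb Z^2\to\mathbb R$ satisfy
\[
\Big|\sum_{u,v}(\sigma_0-\sigma_1)(u+v)\,\alpha(u)\beta(v)\Big|\le\kappa\|\alpha\|_2\|\beta\|_2.
\]
\end{lemma}
\begin{proof}
Let $\nu=\sigma_0-\sigma_1$. By Plancherel's theorem we may take $\kappa=\sup|\hat\nu|$. Let $\tau$ be the law of the difference of two independent samples from $\sigma_0$, generated by $(b,R)$ and $(b',R')$. Let $\tau_\pm$ be its translates by $\pm(0,10q^3)$. The Fourier transform of $2\tau-\tau_+-\tau_-$ is $|\hat\nu|^2$. Hence $\kappa^2\le4\,\mathrm{TV}(\tau,\tau_+)$.

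Condition on the first coordinate $b-b'=g\ne0$, which has probability $(q^2-|g|)/q^4$. The second coordinate is $2gb'+R+(g^2-R')$, where $b'$ is uniform on an interval of $q^2-|g|$ integers. Write $10q^3=2|g|j+j'$ with $0\le j'<2|g|$. The translation is realized by shifting $b'$ by $\pm j$ and $R$ by $j'$. Its cost in total variation is at most
\[
\frac{j}{q^2-|g|}+\frac{j'}{q^3}\le\frac{5q^3}{|g|(q^2-|g|)}+\frac2q.
\]
Averaging over $g$, and including the event $g=0$, we obtain
\[
\mathrm{TV}(\tau,\tau_+)\le\frac1{q^2}+\frac{10}q\sum_{g=1}^{q^2}\frac1g+\frac2q\le Cq^{-1/2}.\qedhere
\]
\end{proof}

$\bullet$ \textit{Step 2: The Information Cost of One Test}
\begin{lemma}\label{lem:one}
Let $\omega$ be independent of $(U,V)$, with the same law under $P_0$ and $P_1$. Let $\Pi$ be a discrete variable with
\[
\Pr\{\Pi=\pi\mid u,v,\omega\}=\alpha_{\pi,\omega}(u)\,\beta_{\pi,\omega}(v)
\]
on $\Omega\times\Omega'$, with nonnegative factors. Suppose that some set $\mathcal E$ satisfies $P_0(\Pi\in\mathcal E)-P_1(\Pi\in\mathcal E)\ge1/6$. Then, under $P_0$,
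\[
I_0:=I(U;\Pi|V,\omega)+I(V;\Pi|U,\omega)\ge\tfrac1{24}\log q-C.
\]
\end{lemma}
\begin{proof}
We suppress $\omega$ in the notation. Let $p_\pi(u)$ and $p'_\pi(v)$ be the probabilities of $\pi$ under $P_0$ given $U=u$ and given $V=v$, respectively. Set $p'_\pi(v)=0$ if $v$ has probability zero. Then $I_0=\E_0\log\Xi$, where
\[
\Xi=\frac{\alpha_\pi(u)\beta_\pi(v)}{p_\pi(u)}\cdot\frac{\alpha_\pi(u)\beta_\pi(v)}{p'_\pi(v)}.
\]
The negative part of a log-likelihood ratio has expectation at most $1$, because $x\log(1/x)\le1$ on $(0,1]$. Define $K$ by $\log K=6(I_0+2)$. Markov's inequality gives $P_0(\Xi>K^2)\le1/12$.

For $\pi\in\mathcal E$ and $j\in\mathbb Z$, set
\begin{align*}
\alpha_{\pi j}(u)&=2^{j/2}\alpha_\pi(u)\,\mathbf 1\{\tfrac12p_\pi(u)<2^j\alpha_\pi(u)^2\le p_\pi(u)\},\\
\beta_{\pi j}(v)&=2^{-j/2}\beta_\pi(v)\,\mathbf 1\{2^{-j}\beta_\pi(v)^2\le2K^2p'_\pi(v)\},
\end{align*}
and let $G(u,v)=\sum_{\pi,j}\alpha_{\pi j}(u)\beta_{\pi j}(v)$.

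For each $\pi$ and $u$, at most one $j$ satisfies the first indicator. Hence $G(u,v)\le\Pr\{\Pi\in\mathcal E\mid u,v\}$ everywhere. If $(u,v,\pi)$ has positive probability under $P_0$, such a $j$ exists. If moreover $\Xi\le K^2$, this $j$ also satisfies the second indicator. It follows that
\begin{align*}
\E_0G-\E_1G&\ge P_0(\Pi\in\mathcal E,\ \Xi\le K^2)-P_1(\Pi\in\mathcal E)\\&\ge1/12.
\end{align*}
On the other hand, $\sum_{\pi,j}\alpha_{\pi j}(u)^2\le1$, and summing a geometric series gives $\sum_{\pi,j}\beta_{\pi j}(v)^2\le4K^2$. For each $\omega$, Lemma~\ref{lem:disc} and the Cauchy--Schwarz inequality yield
\begin{align*}
\E_0G-\E_1G&\le\frac\kappa{|\Omega|}\sum_{\pi,j}\|\alpha_{\pi j}\|_2\|\beta_{\pi j}\|_2\\
&\le\frac\kappa{|\Omega|}\sqrt{|\Omega|\cdot4K^2|\Omega'|}\le3\kappa K.
\end{align*}
Thus $K\ge1/(36\kappa)$, which is the claim.
\end{proof}

$\bullet$ \textit{Step 3: Many Tests in One Polynomial}\par
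Let $\xi_l=\cos\theta_l$, $l=1,\ldots,n$, be the zeros of the Chebyshev polynomial $T_n$. The Hermite--Fej\'er polynomials
\[
h_l(x)=(1-\xi_lx)\Big(\frac{T_n(x)}{n(x-\xi_l)}\Big)^2
\]
have degree at most $2n-1$, are nonnegative on $[-1,1]$, sum to $1$, and satisfy $h_l(\xi_l)=1$ \cite{rivlin}. Let $\psi_1,\ldots,\psi_M$ be their $d$-fold tensor products, where $M=n^d$. These are again nonnegative and sum to $1$.

Write $T=T_n(x_1)$. For $z=(z_{k1},z_{k2})_{k\le M}\in(\Omega')^M$, define
\[
\Phi_z=\tfrac12T^2+\sum_{k=1}^M\psi_k\,\big(q^{-10}z_{k2}-2q^{-5}z_{k1}T\big).
\]
For $q\ge60$, we have $\|\Phi_z\|\le\frac12+10q^{-6}+20q^{-1}\le1$, so $\Phi_z\in\Pol_{3n-1}$. If $u_k+v_k=(b_k,c_k)$ for all $k$, then $F=\Phi_u+\Phi_v$ equals
\begin{equation}\label{eq:wells}
F=\sum_{k=1}^M\psi_k\Big[(T-q^{-5}b_k)^2+q^{-10}(c_k-b_k^2)\Big].
\end{equation}

\begin{lemma}\label{lem:well}
Let $\Delta=q^{-7}$. Suppose that $(b_k,c_k)$ is in the support of $\sigma_1$ for one index $k$, and that all other pairs are in the support of $\sigma_0$. If $F(x)\le\min F+\Delta$, then $\psi_k(x)>1/2$.
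\end{lemma}
\begin{proof}
The last term in the bracket of \eqref{eq:wells} lies in $[-10\Delta,-9\Delta]$ for the index $k$, and in $[0,\Delta]$ for all other indices. Hence $F\ge-10\Delta\psi_k$.

Let $h_l$ be the first factor of $\psi_k$. Start at the grid node where $\psi_k=1$, and move its first coordinate to $\cos(\theta_l+t)$. There $T=\pm\sin(nt)$, so we can reach a point $x^*$ with $T=q^{-5}b_k$ using $|nt|\le\frac\pi2q^{-3}$.

The function $h_l(\cos\theta)-\frac12$ is a trigonometric polynomial of degree less than $2n$ and norm at most $\frac12$. By Bernstein's inequality, its second derivative is bounded by $2n^2$. It is maximal at $\theta_l$, so
\[
1-\psi_k(x^*)\le n^2t^2\le3q^{-6}.
\]
At $x^*$, the $k$th bracket in \eqref{eq:wells} is at most $-9\Delta$, and every other bracket is at most $q^{-6}+\Delta\le2q^{-6}$. Therefore
\[
F(x^*)\le-9\Delta(1-3q^{-6})+6q^{-12}\le-8\Delta.
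\]
It follows that $-10\Delta\psi_k(x)\le F(x)\le-7\Delta$.
\end{proof}

$\bullet$ \textit{Step 4: Direct Sum}\par
Choose $N_0$ \emph{active} agents on each side of the cut. For $(u,v)\in\Omega^M\times(\Omega')^M$, give $a\Phi_u\circ\varphi$ to the active agents of $\cA$, give $a\Phi_v\circ\varphi$ to those of $\cB$, and give $0$ to all others. These inputs lie in $\F$, and $f=(aN_0/N)F\circ\varphi$. By the choice of $q$, the point $\varphi(\hat x)$ is a $\Delta$-minimizer of $F$ with probability at least $2/3$.

From now on $(U,V)=(U_k,V_k)_{k\le M}$ has law $P_0^{\otimes M}$, and $\Pi$ is the tuple of records on the cut. Let $D_k=\mathbf 1\{\psi_k(\varphi(\hat x))>1/2\}$. At most one $D_k$ equals $1$. Hence at least $M-1$ indices satisfy $\Pr\{D_k=0\}\ge1/2$.

Fix such a $k$, and define a test for a single pair, placed in coordinate $k$. Its public variable is $\omega=(Z,U_{<k},V_{>k})$. Side $\cA$ privately samples $U_{>k}$ given $V_{>k}$, and side $\cB$ privately samples $V_{<k}$ given $U_{<k}$, both according to $P_0$. They then run the protocol. By Lemma~\ref{lem:product}, $(\Pi,D_k)$ has the product form required in Lemma~\ref{lem:one}.

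If the pair has law $P_0$, then $\Pr\{D_k=0\}\ge1/2$. If it has law $P_1$, then $\Pr\{D_k=0\}\le1/3$ by Lemma~\ref{lem:well}. We apply Lemma~\ref{lem:one} and then drop $D_k$, which loses at most two bits:
\[
I(U_k;\Pi|V_k,\omega)+I(V_k;\Pi|U_k,\omega)\ge\tfrac1{24}\log q-C.
\]
Given $(V_k,\omega)$, the variable $V_{<k}$ is independent of $U_k$. So the first term is at most $I(U_k;\Pi|U_{<k},V,Z)$. In the same way, the second is at most $I(V_k;\Pi|V_{>k},U,Z)$. By the chain rule, the sum of these bounds over all $k$ is
\[
I(U;\Pi|V,Z)+I(V;\Pi|U,Z)\le2I(U,V;\Pi,Z).
\]
Since $M-1\ge M/2$ and $q$ is large, we conclude that
\begin{equation}\label{eq:info}
\mathcal I:=I(U,V;\Pi,Z)\ge c_1M\log q
\end{equation}
for an absolute $c_1>0$. As $Z$ is independent of $(U,V)$, we have $\mathcal I\le H(\Pi)$. Part (i) now follows from \eqref{eq:entropy}.

\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}\label{app:link}
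We keep the setting of Step~4 and choose $i$ and $j$ to be active. In (iii), $j$ is any agent of $\cB$. Let $E_0=\{e\}$ in (ii), and let $E_0$ be the set of cut links at $i$ in (iii). Put $\ell=\sum_{e'\in E_0}\ell_{e'}$ and $S=U+V$. Let $Y$ consist of $Z$ and the records of the cut links \emph{outside} $E_0$.

$\bullet$ \textit{Step 1: The Law of $Y$ Almost Depends Only on $S$}\par
A \emph{transfer} adds a function to one objective and subtracts it from another, keeping both in $\F$. Each of the following transfers is hidden from a coalition that sees $Y$, and so changes the law of $Y$ by at most $\delta$.
\begin{itemize}
\item A transfer between $i$ and $j$ is hidden from $\cV\setminus\{i,j\}$ in (ii), and from $\cA\setminus\{i\}$ in (iii).
\item A transfer within $\cA$ is hidden from $\cB$.
\item A transfer within $\cB$ is hidden from $\cA$ in (ii), and from $\cA\setminus\{i\}$ in (iii).
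\end{itemize}
Suppose that $u+v=u'+v'$. Since $\Phi_z$ is affine in $z$,
\[
g:=a(\Phi_{u'}-\Phi_u)\circ\varphi=-a(\Phi_{v'}-\Phi_v)\circ\varphi.
\]
Add $g$ at $i$ and subtract it at $j$. Then pass $g$ from $i$ to another active agent of $\cA$, and pass $-g$ from $j$ to another active agent of $\cB$. Repeat until all other active agents are updated, and finish with one more transfer between $i$ and $j$. This turns the input $(u,v)$ into $(u',v')$ in at most $3N_0$ transfers. Every agent always holds its initial or its final objective, so all intermediate inputs lie in $\F^N$.

Let $Y'$ be generated as $Y$ is, but from the input $(0,S)$. Then $Y'$ depends on $(U,V)$ only through $S$. We can couple $Y$ and $Y'$ so that the event $\mathcal D=\{Y\ne Y'\}$ has probability at most $3N_0\delta$.

Let $X$ be any function of $(U,V)$. Conditioning on the indicator of $\mathcal D$ shows that both $H(X|Y)$ and $H(X|Y')$ lie between $\Pr(\mathcal D^c)H(X|Y,\mathcal D^c)$ and this number plus
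\[
\zeta:=1+3N_0\delta M\log(|\Omega||\Omega'|).
\]
Consequently,
\begin{equation}\label{eq:cont}
|I(X;Y)-I(X;Y')|\le\zeta.
\end{equation}

$\bullet$ \textit{Step 2: Each Share Says Little About $Y'$}\par
Since $U$ is independent of $S$, we have $I(U;Y')=0$.

Given $S_k$, the share $V_k$ is uniform on $S_k-\Omega$. This set always contains $\mathbb Z^2\cap[-3L,3L]^2$, which makes up more than half of it. Hence $V$ can be generated from $S$ as follows. Choose a uniformly random subset $\mathcal J$ of $\{1,\ldots,M\}$. For $k\notin\mathcal J$, draw $V_k$ uniformly from the common square. For $k\in\mathcal J$, draw it from the residual law, which depends on $S_k$.

By data processing and the independence of the $S_k$,
\begin{align}
I(V;Y')&\le\E_{\mathcal J}I(S_{\mathcal J};Y')\notag\\
&\le\E_{\mathcal J}\sum_{k\in\mathcal J}I(S_k;Y'|S_{<k})=\tfrac12I(S;Y').\label{eq:half}
\end{align}

$\bullet$ \textit{Step 3: An Inequality for Product Kernels}\par
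We claim that
\begin{equation}\label{eq:rect}
I(U,V;\Pi,Z)\le I(U;\Pi,Z)+I(V;\Pi,Z).
\end{equation}
Fix $Z$. Let $P$ be the law of $(U,V)$, let $p(\pi)$ be the probability of $\pi$, and let $P_\pi$ be the posterior given $\pi$. By Lemma~\ref{lem:product}, $P_\pi/P=\alpha_\pi(u)\beta_\pi(v)/p(\pi)$. The logarithm of this ratio is a function of $u$ plus a function of $v$. Its mean is thus the same under $P_\pi$ and under the product $P_\pi^U\otimes P_\pi^V$ of the marginals. Jensen's inequality gives
\begin{align*}
&D(P_\pi\|P)-D(P_\pi^U\|P^U)-D(P_\pi^V\|P^V)\\
&\quad=\E_{P_\pi^U\otimes P_\pi^V}\log\frac{\alpha_\pi\beta_\pi P^UP^V}{p(\pi)P_\pi^UP_\pi^V}\le\log\frac{p^\times(\pi)}{p(\pi)},
\end{align*}
where $p^\times$ is the law of $\Pi$ on inputs drawn from $P^U\otimes P^V$. The mean of the right side over $\pi$ is $-D(p\|p^\times)\le0$. Averaging over $Z$ proves \eqref{eq:rect}.

$\bullet$ \textit{Step 4: Conclusion}\par
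The pair $(\Pi,Z)$ consists of $Y$ and the records on $E_0$, whose entropy is at most $\ell$. Combining \eqref{eq:cont}--\eqref{eq:rect}, we obtain
\begin{align*}
\mathcal I&\le I(U;Y)+I(V;Y)+2\ell\\
&\le\tfrac12I(S;Y')+2\zeta+2\ell\le\tfrac12(\mathcal I+\zeta)+2\zeta+2\ell.
\end{align*}
Thus $\mathcal I\le4\ell+5\zeta$. By \eqref{eq:info},
\[
c_1M\log q\le4\ell+5+CN_0\delta\,M\log q.
\]
For $N_0\delta$ small enough and $q$ large enough, this gives $\ell\ge(c_1/8)M\log q$. Both parts follow.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\epsilon'=N\epsilon/N_0$. If $\epsilon'$ is small enough, then \eqref{eq:balls} provides a ball with $n\ge2$, $a\ge C_0\epsilon'$, and
\begin{equation}\label{eq:rate}
\Gamma\ge c\,\cH(\epsilon').
\end{equation}
For $\Pol_m$ this is immediate. For $\An_\rho$, take $n=\lfloor\log(1/\epsilon')/(6d\log\rho)\rfloor$, so that $a\ge\sqrt{\epsilon'}$. For $\Lip_s$, take the largest $n$ with $a\ge C_0\epsilon'$.

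For (a), use Theorem~\ref{thm:lower}(i) with $N_0=\lceil N/3\rceil$. Then $\epsilon'\le3\epsilon$, and $\cH(3\epsilon)\ge c\,\cH(\epsilon)$.

For (b), let $e=\{i,j\}$. The vertices of a 2-connected graph can be ordered from $i$ to $j$ so that every other vertex has both an earlier and a later neighbor \cite{lec67}. Let $\cA$ be the first $\lceil N/2\rceil$ vertices and $\cB$ the rest. The sets $\cA$, $\cB$, $\{i,j\}$, and $\cB\cup\{i\}$ are all connected. Theorem~\ref{thm:lower}(ii) therefore applies with $N_0=\lfloor N/2\rfloor\ge N/3$. The coalitions $\cA\setminus\{i\}$ and $\cB$ have at most $N/2$ members, so the second statement follows from Theorem~\ref{thm:lower}(iii).

For (c), take a spanning tree containing $e$, and let $\cA$ and $\cB$ be its components after $e$ is deleted. Use Theorem~\ref{thm:lower}(ii) with $N_0=1$. Then $\epsilon'\le\sqrt\epsilon$, and $\cH(\sqrt\epsilon)=2^{-d-1}\cH(\epsilon)$.

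\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
The graph has $\Theta(N)$ links, so Theorems~\ref{thm:accuracy}--\ref{thm:upper} and~\ref{thm:main}(b) determine $L_{\rm priv}$. For $\An_\rho$, apply Theorem~\ref{thm:lower}(i) and \eqref{eq:rate} with $\cA=\{i\}$, and sum over $i$. This gives $L_{\rm free}\ge cN\cH(\sqrt\epsilon)$, and trivially $L_{\rm free}\le L_{\rm priv}$. It remains to bound $L_{\rm free}$ for $\Lip_s$. Put $\theta=\min\{1,d/(2s)\}$.

$\bullet$ \textit{Step 1: Upper Bound}\par
Estimate every nodal value of every detail once, without masks. Use $\eta=\epsilon/(4\Lambda(J+1))$, and let $1/\gamma$ be three times the number of values. Accumulate the counts along a breadth-first tree rooted at agent $1$, which minimizes the resulting piecewise proxy. (For directed links, the diameter is that of the digraph.) This protocol is $\epsilon$-accurate by Lemma~\ref{lem:avg}, \eqref{eq:approx}, and \eqref{eq:telescope}.

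Each tree link carries only the nonzero partial sums with their indices, at $O(\log(1/\epsilon))$ bits each, and an end mark. If $N_e$ agents lie below $e$, a given partial sum is nonzero with probability at most $\min\{1,\lambda N_e/N\}$, on every input. We have $\sum_eN_e=O(N\log N)$, and $\lambda=\tilde O(2^{2sh})$ at level $J-h$. The total load is therefore
\[
\tilde O\Big(N+\sum_{h=0}^J2^{d(J-h)}\min\{N,2^{2sh}\}\Big)=\tilde O\big(N^{1-\theta}\epsilon^{-d/s}\big).
\]
Here we used $\min\{N,2^{2sh}\}\le N^{1-\theta}2^{dh}$ and $N^\theta\le\epsilon^{-d/s}$.

$\bullet$ \textit{Step 2: Lower Bound}\par
Let $\vartheta=C\sqrt{\log(1/\epsilon)/N}$ with $C$ large. If $d\ge2s$ or $\vartheta>1/2$, Theorem~\ref{thm:main}(a) suffices. Otherwise, take the largest $n$ in \eqref{eq:balls} with $a\ge10\epsilon/\vartheta$. Then $M=n^d=\Theta((\vartheta/\epsilon)^{d/s})$, which is large because $\epsilon\le N^{-2}$ is small.

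Give agent $i$ the objective $-a\sum_k\chi_{ik}\psi_k\circ\varphi$, with independent signs $\chi_{ik}\in\{\pm1\}$. Under $\mathbb P_0$ all signs are uniform. Under $\mathbb P_k$, those with second index $k$ have mean $\vartheta$ and the others are uniform. Let $\hat k$ be the index with $\psi_{\hat k}(\varphi(\hat x))>1/2$, or $0$ if there is none. Let $\Pi$ consist of $Z$, all records, and $\hat k$.

Under $\mathbb P_k$, Hoeffding's inequality and a union bound show that $\|f+a\vartheta\,\psi_k\circ\varphi\|\le a\vartheta/10$ with probability at least $0.9$. On this event every $\epsilon$-minimizer has $\psi_k\circ\varphi\ge0.7$. Hence $\mathbb P_k(\hat k=k)\ge0.6$. For all but at most two indices, $\mathbb P_0(\hat k=k)\le1/3$. Working in nats, Pinsker's inequality gives
\begin{equation}\label{eq:kl}
\sum_{k=1}^MD(\mathbb P_0^\Pi\|\mathbb P_k^\Pi)\ge(M-2)/10.
\end{equation}

By Lemma~\ref{lem:product}, the agents' sign vectors are independent given $\Pi$ under $\mathbb P_0$. With $\mu_{ik}=\E_0[\chi_{ik}|\Pi]$, the likelihood ratio of $\Pi$ is therefore $\prod_i(1+\vartheta\mu_{ik})$. We have $\E_0\mu_{ik}=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. So the left side of \eqref{eq:kl} is at most
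\begin{align*}
\vartheta^2\sum_{i,k}\E_0\mu_{ik}^2&\le2\vartheta^2\sum_{i,k}I(\chi_{ik};\Pi)\\
&\le2\vartheta^2\Big(\sum_e\ell_e+\log(M+1)\Big).
\end{align*}
The first step is Pinsker's inequality, and the second uses the independence of the signs and \eqref{eq:entropy}. Hence $\sum_e\ell_e\ge cM/\vartheta^2=\tilde\Omega(N^{1-d/(2s)}\epsilon^{-d/s})$.

\end{document}
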